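# Discrepancy Characterizes Approximate Range Counting Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of differentially private range counting is governed by discrepancy, and is therefore polynomial for most range spaces. Huang and Yi showed that in constant dimensions this barrier disappears if the answer is free to include or omit points close to the query boundary. We determine how much this freedom helps, for every finite range space and every notion of boundary. Up to polylogarithmic factors, the optimal error is given by a *fuzzy discrepancy*, in which each boundary point cancels one unit of imbalance. A single mechanism attains this error. It also estimates exact counts, with an error that grows only as the square root of the number of boundary points. As an application, halfspaces with boundary width $\alpha$ in dimension $2\le d\le5$ have optimal error $\tilde\Theta(\varepsilon^{-1}\min\{\varepsilon n,\alpha^{-(d+1)/2}\}^{(d-1)/2d})$. For large $n$, this is polynomially smaller than the error of the private quadtree, or of any method that decides in advance how boundary points are counted.

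## 1 Introduction

In range counting under differential privacy (DP) [10], we hold a multiset $P$ of at most $n$ points from a finite universe $\mathcal U$, and must publish an estimate of $|P\cap Q|$ for every $Q$ in a family $\mathcal Q$. An error of about $\sqrt n$ is always achievable [15]. The discrepancy of $\mathcal Q$ determines how much better one can do [19, 20], and even for halfplanes it forces an error of about $n^{1/4}$.

*Approximate* range counting [2] relaxes the goal. Each range $Q$ comes with an inner range and an outer range, $Q^-\subseteq Q\subseteq Q^+$. We call $\partial Q=Q^+\setminus Q^-$ its *boundary*, and we call a family $\mathcal Q$ of such triples a *fuzzy range space*. An answer $a_Q$ has error at most $\tau$ if
$$|P\cap Q^-|-\tau\;\le\;a_Q\;\le\;|P\cap Q^+|+\tau .$$
The *optimal error* is the infimum of the $\tau$ for which some $(\varepsilon,\delta)$-DP mechanism, on every $P$, meets this requirement for all $Q$ simultaneously with probability at least $0.9$.

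The discrepancy characterization does not apply to this problem, because the tolerance of each query depends on the private data. This paper finds the quantity that replaces it.

### 1.1 Previous work

Blum, Ligett and Roth [5] studied private halfspace counting with a margin, and obtained polynomial error. Huang and Yi [16] considered $\mathcal U=[u]^d$ for constant $d$, with $\partial Q$ consisting of the points within $\alpha\cdot\mathrm{diam}(Q)$ of the geometric boundary of $Q$. Their private quadtree has error $O(\varepsilon^{-1}\alpha^{-d/2}\log u)$ per query. Their private BBD-tree reduces the dependence on $u$ to $\log\log u$, with a larger power of $1/\alpha$. For convex ranges, the packing bound of [2] improves $\alpha^{-d/2}$ to $\alpha^{-(d-1)/2}$. The lower bounds in [16] are one-dimensional and concern constant $\alpha$.

For Euclidean balls in high dimensions, Andoni et al. [1] and Aumüller et al. [3] use hashing and filtering to obtain a small polynomial additive error together with a multiplicative error. Ghazi et al. [12] show that a constant multiplicative error permits polylogarithmic additive error for arbitrary queries. This does not solve approximate range counting, since $|P\cap Q|$ may be far larger than $|P\cap\partial Q|$.

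To our knowledge, neither a characterization for general fuzzy range spaces nor the optimal dependence on $\alpha$ for halfplanes has appeared in the literature.

### 1.2 Our results

For a coloring $\chi:S\to\{-1,1\}$, let $\chi(T)=\sum_{x\in T}\chi(x)$. We define the *fuzzy discrepancy* of $\mathcal Q$ as
$$\Delta(k)=\max\Big\{1,\ \max_{S\subseteq\mathcal U,\ |S|\le k}\ \min_\chi\ \max_{Q\in\mathcal Q}\big(|\chi(S\cap Q^-)|-|S\cap\partial Q|\big)\Big\}.$$
If all boundaries are empty, this is the usual discrepancy function. Our main result (Theorems 3.1 and 5.1) is that **for every fuzzy range space, the optimal error is**
$$\tilde\Theta\big(\Delta(\varepsilon n)/\varepsilon\big).$$
Here $\varepsilon\le1$, $0<\delta\le\varepsilon/10$, $n\ge1/\varepsilon$, and some $Q^-$ is nonempty. The tilde hides factors polylogarithmic in $n,|\mathcal U|,|\mathcal Q|$ and $1/\delta$. The mechanism does not need to know $\Delta$, and it uses a number of real arithmetic operations polynomial in $n$, $|\mathcal U|$ and $|\mathcal Q|$. There are three further results.

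1. **Exact counts.** Viewed as an estimate of $|P\cap Q|$, an approximate count has an extra error of up to $|P\cap\partial Q|$. In [16], the smallness of this term on real data is offered as the reason that practical methods work well. We show that its square root suffices. If approximate counting is possible with error $E$, then exact counting is possible with error $\tilde O(E+\sqrt{E\,|P\cap\partial Q|})$.

2. **When approximation helps.** Polylogarithmic error is possible if and only if every point set has polylogarithmic ordinary discrepancy with respect to the ranges whose boundaries miss it (Theorem 4.1).

3. **Halfspaces and triangles.** For halfspaces with boundary width $\alpha$ and $2\le d\le5$, the optimal error is
$$\tilde\Theta\Big(\varepsilon^{-1}\min\{\varepsilon n,\ \alpha^{-(d+1)/2}\}^{(d-1)/2d}\Big).$$
So approximation gives no polynomial gain until $\varepsilon n$ reaches $\alpha^{-(d+1)/2}$, and from then on the error stays at $\alpha^{-(d^2-1)/4d}/\varepsilon$. Fixing the weights of boundary points in advance, as the quadtree does, costs $\alpha^{-(d-1)/2}/\varepsilon$ for large $n$ (Theorem 5.3). For triangles in the model of [16], the optimal error for large $n$ is $\tilde\Theta(\alpha^{-3/8}/\varepsilon)$.

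For $d\ge6$ we do not determine the exponent of $1/\alpha$ for halfspaces. We place it between $(d^2-1)/4d$ and $d/3$. Because of the hidden logarithms, our results also do not replace the bounds of [16] on the dependence on $u$, or their bounds for ranges of arbitrary shape.

The mechanism replaces the space decomposition by a chain of linear subspaces, chosen privately to fit the data. Adding Gaussian noise along a data-independent chain is due to Nikolov, Talwar and Zhang [20]. We grow our chain greedily, in the spirit of adaptive column sampling [9], and use the privacy analysis of Gupta et al. [13]. Whatever the chain leaves over is passed to the mechanism of [12]. Our progress bound uses the Hölder argument behind the trace bound [6, 7]. For halfspaces, we bound $\Delta$ by the high–low method from incidence geometry [14, 8].

## 2 Preliminaries

Write $F_S(Q)=|S\cap\partial Q|$. Let $\beta$ be the failure probability, and put $L=\log\frac{2n|\mathcal U||\mathcal Q|}{\varepsilon\delta\beta}$. The tilde notation hides powers of $L$. We assume that $0<\varepsilon\le1$, that $0<\delta,\beta<1$, and that the size bound $n$ is public.

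### 2.1 Differential privacy

**Definition 2.1** ([10, 11]). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in O]\le e^\varepsilon\Pr[\mathcal M(P')\in O]+\delta$ for every event $O$ and all $P,P'$ that differ by the insertion or deletion of one point.*

We use three standard facts [11].

- Privacy parameters add under adaptive composition.
- For datasets at distance $g$, the definition holds with parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$.
- For $\varepsilon<1$, a vector of Euclidean sensitivity $\theta$ becomes $(\varepsilon,\delta)$-DP after adding spherical Gaussian noise of standard deviation $2\theta\sqrt{\ln(2/\delta)}/\varepsilon$.

**Theorem 2.1** (Relative error [12, Theorem 3.1]). *Let $\mathcal F$ be a family of functions $\mathcal U\to\{0,1\}$, and let $0<\zeta<1/2$. There is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, estimates $f(P)=\sum_{x\in P}f(x)$ to within $\zeta f(P)+\Lambda/\zeta$ for all $f\in\mathcal F$, where $\Lambda=\varepsilon^{-1}\,\mathrm{polylog}\frac{n|\mathcal U||\mathcal F|}{\varepsilon\delta\beta\zeta}$.*

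The statement in [12] is for datasets of size exactly $n$ under replacement. Padding with a dummy element gives the form above. The algorithm is polynomial in $n$, $|\mathcal U|$, $|\mathcal F|$ and $1/\zeta$. We need the following consequence. Proofs omitted from the main text appear in the appendix.

**Lemma 2.1.** *For any family of $O(|\mathcal Q|)$ functions $f:\mathcal U\to\mathbb R$, there is an $(\varepsilon,\delta)$-DP mechanism that outputs estimates $a_f$ and error bars $e_f$ such that, with probability $1-\beta$, every $f$ satisfies*
$$|a_f-f(P)|\le e_f=\tilde O\Big(\sqrt{\varepsilon^{-1}\textstyle\sum_{x\in P}f(x)^2}+\varepsilon^{-1}\|f\|_\infty\Big).$$

The next lemma isolates the analysis of private greedy selection from [13].

**Lemma 2.2.** *Consider a bounded sequence of selections. In step $t$, the earlier selections determine a finite candidate set, base scores $b_t(y)$, and gains $g_t(x,y)\in[0,1]$. A candidate $y_t$ is drawn with probability proportional to*
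$$\exp\Big(\eta\big(b_t(y)+\textstyle\sum_{x\in P}g_t(x,y)\big)\Big),$$
*where $0<\eta\le1$. If $\sum_tg_t(x,y_t)\le1$ for every $x\in\mathcal U$ and every possible run, then the sequence is $(4\eta\ln(e/\delta),\delta)$-DP.*

### 2.2 The factorization norm

For a real matrix $M$, the norm $\gamma_2(M)$ is the minimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over Euclidean vectors with $M_{ij}=\langle u_i,v_j\rangle$. It does not increase when rows or columns are deleted or duplicated, or when rows are multiplied by numbers in $[-1,1]$. We also use the following facts.

- **(F1)** $\gamma_2(M)$ is at most the largest Euclidean norm of a row. The same holds for columns.
- **(F2)** If $M$ has entries in $\{0,\pm1\}$ and every $a\times b$ submatrix has at most $D(a+b)$ nonzeros, then $\gamma_2(M)\le2\sqrt{2D}$ (see, e.g., [4]). To see this, repeatedly remove a row or column with at most $2D$ remaining nonzeros. Then apply (F1) separately to the entries removed with rows and to those removed with columns.
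- **(F3)** For $a\times b$ matrices, $\sum_{ij}M_{ij}K_{ij}\le\gamma_2(M)\sqrt{ab}\,\|K\|_{\rm op}$, because the trace norm of $M$ is at most $\gamma_2(M)\sqrt{ab}$.

The hereditary discrepancy $\mathrm{herdisc}(M)$ is the maximum, over column submatrices $M'$, of $\min_\chi\|M'\chi\|_\infty$, where $\chi$ ranges over sign vectors.

**Theorem 2.2** ([18]). *For a real matrix $M$ with $m$ rows,*
$$\gamma_2(M)=O(\log 2m)\cdot\mathrm{herdisc}(M),\qquad \mathrm{herdisc}(M)=O(\sqrt{\log 2m})\cdot\gamma_2(M).$$

## 3 Approximate range counting

We first restate fuzzy discrepancy in terms of $\gamma_2$. We then describe the private decomposition and show how it answers queries.

### 3.1 Fuzzy discrepancy and factorization

For $S\subseteq\mathcal U$ and $G\ge1$, define the $\mathcal Q\times S$ matrix
$$A_S^G(Q,x)=\frac{\mathbf 1[x\in Q^-]}{G+F_S(Q)}.$$
Let $\Gamma(k)$ be the least $G\ge1$ such that $\gamma_2(A_S^G)\le1$ whenever $|S|\le k$.

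A logarithmic factor in front of $F_S(Q)$ would make an answer invalid. The next lemma moves any such factor onto the additive term.

**Lemma 3.1.** *Suppose $\gamma_2(A_S^G)\le K$ whenever $|S|\le k$. Then $\gamma_2(A_S^{G/p})\le K\sqrt{2p}$ whenever $|S|\le k$ and $0<p\le1$. In particular, if $K\ge1$ then $\Gamma(k)\le2K^2G$.*

*Proof.* Let $T$ contain each point of $S$ independently with probability $p$. Factor $A_T^G$ using vectors with $\|u_Q^T\|\le K$ and $\|v_x^T\|\le1$, and put $v_x^T=0$ for $x\notin T$. Then
$$A_S^{G/p}(Q,x)=\frac{p\,\mathbf 1[x\in Q^-]}{G+pF_S(Q)}=\mathbb E_T\Big\langle\frac{G+F_T(Q)}{G+pF_S(Q)}\,u_Q^T,\ v_x^T\Big\rangle .$$
This is a factorization in the Hilbert space of random vectors. The second vector has squared norm at most $p$. The first has squared norm at most $2K^2$, because
$$\mathbb E(G+F_T(Q))^2\le(G+pF_S(Q))^2+pF_S(Q)\le2(G+pF_S(Q))^2.$$
For the last claim, take $p=1/(2K^2)$. ∎

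**Lemma 3.2.** *$\Gamma(k)=O(L^2\Delta(k))$ and $\Delta(k)=O(L\,\Gamma(k))$.*

*Proof.* Let $|S|\le k$. Every $T\subseteq S$ has a coloring with $|\chi(T\cap Q^-)|\le\Delta(k)+F_S(Q)$ for all $Q$. So $\mathrm{herdisc}(A_S^{\Delta(k)})\le1$, and the first bound follows from Theorem 2.2 and Lemma 3.1.

For the second, apply Lemma 3.1 with $G=\Gamma(k)$, $K=1$ and $p=1/(CL)$, where $C$ is a large constant. Theorem 2.2 gives a coloring with $\|A_S^{G/p}\chi\|_\infty\le1$. Hence $\Delta(k)\le G/p$. ∎

For the rest of this section, let $\Gamma=\Gamma(\varepsilon n)$ and $E=\Gamma/\varepsilon$. These quantities appear only in the analysis.

### 3.2 The private decomposition

The full mechanism makes $O(L^3)$ calls to private subroutines. Each call receives the parameters $(\varepsilon_0,\delta_0,\beta_0)=(\varepsilon,\delta,\beta)/(CL^3)$ for a large constant $C$. Put
$$\eta=\frac{\varepsilon_0}{4\ln(e/\delta_0)},\qquad\kappa=\frac2\eta\ln\frac{|\mathcal U|+1}{\beta_0},\qquad J=\lceil\log_2 2n\rceil .$$
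Note that $1/\varepsilon\le\kappa=\tilde O(1/\varepsilon)$.

Fix a nonempty subfamily $\mathcal R\subseteq\mathcal Q$, and give $\mathbb R^{\mathcal R}$ the inner product $\langle v,v'\rangle=\frac1{|\mathcal R|}\sum_Qv(Q)v'(Q)$. Represent $x\in\mathcal U$ by the vector $w_x(Q)=\mathbf 1[x\in Q^-]$, so that $\|w_x\|\le1$. We want to estimate $\sum_{x\in P}w_x$.

Algorithm 1 maintains a subspace $V$. At level $j$ it works with a set $\mathcal U_j$ of points whose vectors are within $\theta=2^{-j}$ of $V$, and it tries to halve their distances. A point $x\in\mathcal U_j$ is *live* if $\mathrm{dist}(w_x,V)>\theta/2$. Define
$$\phi_x(V)=\begin{cases}\mathrm{dist}(w_x,V)^2/\theta^2&\text{if $x$ is live,}\\0&\text{otherwise,}\end{cases}$$
$$\mathrm{score}(y)=\sum_{x\in P}\big(\phi_x(V)-\phi_x(V+\mathbb Rw_y)\big),\qquad\mathrm{score}(\mathtt{STOP})=2\kappa .$$

**Algorithm 1** Private Decomposition: Decompose($\mathcal R$)

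> 1. $V\leftarrow\{0\}$, $V_0\leftarrow V$, $\mathcal U_0\leftarrow\mathcal U$
> 2. **for** $j=0,\dots,J-1$ **do**
> 3. &emsp; **repeat**
> 4. &emsp;&emsp; draw $y\in\{y\in\mathcal U:w_y\notin V\}\cup\{\mathtt{STOP}\}$ with probability proportional to $e^{\eta\cdot\mathrm{score}(y)}$
> 5. &emsp;&emsp; **if** $y\ne\mathtt{STOP}$ **then** $V\leftarrow V+\mathbb Rw_y$
> 6. &emsp; **until** $y=\mathtt{STOP}$
> 7. &emsp; $V_{j+1}\leftarrow V$, $\ \mathcal U_{j+1}\leftarrow\{x\in\mathcal U_j:\mathrm{dist}(w_x,V)\le2^{-j-1}\}$
> 8. **return** all $V_j$ and $\mathcal U_j$

Within a level, $\phi_x$ lies in $[0,1]$ and never increases. So Lemma 2.2 shows that each level is $(\varepsilon_0,\delta_0)$-DP.

For the utility analysis, suppose that $F_P(Q)\le F$ for all $Q\in\mathcal R$. Put
$$\mu=\frac1\varepsilon+\frac F\Gamma,\qquad\text{so that}\qquad\frac{\Gamma^2\mu}{\varepsilon}=E(E+F).$$
Fuzzy discrepancy enters through the following lemma. A sparse sample of the data has few boundary points, so it has a small factorization norm. This forces the sampled vectors to be correlated.

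**Lemma 3.3.** *At any step of level $j$, let $N$ be the number of live points of $P$, and let $k=\lceil640\,\Gamma^2/\theta^2\rceil$. If $N\ge\mu k$, then some candidate $y\in\mathcal U$ has $\mathrm{score}(y)\ge N/k$.*

*Proof.* Let $z_x$ be the component of $w_x$ orthogonal to $V$. Draw $y_1,\dots,y_k$ independently and uniformly from the live points of $P$. Let $S$ be the set of points drawn, and let $\rho=\mathbb E\langle z_{y_1},z_{y_2}\rangle^2$.

We have $|S|\le k\le N/\mu\le\varepsilon n$, so $\gamma_2(A_S^\Gamma)\le1$. Thus the linear map with columns $w_{y_1},\dots,w_{y_k}$ is a product of two maps whose squared Frobenius norms are at most
$$\frac1{|\mathcal R|}\sum_{Q\in\mathcal R}(\Gamma+F_S(Q))^2\qquad\text{and}\qquad k .$$
Each $F_S(Q)$ is at most a binomial variable with mean at most $kF/N\le\Gamma$. Hence $\mathbb E(\Gamma+F_S(Q))^2\le5\Gamma^2$.

Let $\sigma_i$ be the singular values of the map with columns $z_{y_1},\dots,z_{y_k}$. The trace norm of a product is at most the product of the Frobenius norms, and an orthogonal projection does not increase it. Since also $\theta/2<\|z_{y_i}\|\le\theta$, we get
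$$\mathbb E\Big(\sum\sigma_i\Big)^2\le5\Gamma^2k,\qquad\sum\sigma_i^2\ge\frac{k\theta^2}4,\qquad\mathbb E\sum\sigma_i^4\le k\theta^4+k^2\rho .$$
By Hölder's inequality, $(\sum\sigma_i^2)^{3/2}\le(\sum\sigma_i)(\sum\sigma_i^4)^{1/2}$. Taking expectations and applying Cauchy–Schwarz gives
$$(k\theta^2/4)^3\le5\Gamma^2k\,(k\theta^4+k^2\rho).$$
By the choice of $k$, this implies $\rho\ge\theta^4/k$.

For live $x$ and $y$, adding $w_y$ to $V$ lowers $\|z_x\|^2$ by $\langle z_x,z_y\rangle^2/\|z_y\|^2$. It therefore lowers $\phi_x$ by at least $\langle z_x,z_y\rangle^2/\theta^4$. So a random live point of $P$ has expected score at least $N\rho/\theta^4\ge N/k$. ∎

Let $d_j=\dim V_{j+1}-\dim V_j$. Let $N_j=|P\cap(\mathcal U_j\setminus\mathcal U_{j+1})|$ be the number of data points that level $j$ leaves behind.

**Lemma 3.4.** *For each $j$, with probability $1-\beta_0$, both $4^{-j}d_j/\varepsilon^2$ and $4^{-j}N_j/\varepsilon$ are $\tilde O(E(E+F))$.*

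*Proof.* A level has at most $|\mathcal U|+1$ draws, each among at most $|\mathcal U|+1$ candidates. So with probability $1-\beta_0$, every draw has a score within $\kappa$ of the maximum. Assume this, and let $g^*$ denote the current best score of a candidate other than `STOP`.

The potential $\Phi=\sum_{x\in P}\phi_x(V)$ satisfies $N/4\le\Phi\le N\le n$. Each added vector lowers it by at least
$$\max\{2\kappa,g^*\}-\kappa\ge\max\{\kappa,g^*/2\}.$$
While $N\ge\mu k$, Lemma 3.3 shows that each step multiplies $\Phi$ by at most $1-1/(2k)$. This can happen $O(k\log 4n)$ times. Afterwards $\Phi<\mu k$, so at most $\mu k/\kappa$ more vectors are added. Since $\varepsilon\mu\ge1$, we obtain $d_j=\tilde O(\varepsilon\mu k)$.

When `STOP` is drawn, $g^*\le3\kappa$. Lemma 3.3 then gives $N_j\le k\max\{\mu,3\kappa\}=\tilde O(\mu k)$. Both claims follow from $4^{-j}k=O(\Gamma^2)$. ∎

### 3.3 Query procedure

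The decomposition gives a small error on average over $\mathcal R$. To pass to the maximum error, we publish an error bar with each estimate. The bars identify the queries that still need work.

**Lemma 3.5.** *Using $O(L)$ private calls, one can release estimates $a_Q$ and error bars $e_Q$ for $Q\in\mathcal R$ with the following property. If $F_P(Q)\le F$ on $\mathcal R$ and no call fails, then $|a_Q-|P\cap Q^-||\le e_Q$ for all $Q\in\mathcal R$, and the average of $e_Q^2$ is $\tilde O(E(E+F))$.*

*Proof.* Run Algorithm 1, and let $\Pi_j$ be the orthogonal projection onto $V_j$. For $x\in\mathcal U$, let $j(x)$ be the largest $j$ with $x\in\mathcal U_j$. Put $r_x=w_x-\Pi_{j(x)}w_x$, so that $\|r_x\|\le2^{-j(x)}$. Then
$$\sum_{x\in P}w_x=\sum_{j<J}Z_j+\sum_{x\in P}r_x,\qquad\text{where }Z_j=\sum_{x\in P\cap\mathcal U_{j+1}}(\Pi_{j+1}-\Pi_j)w_x .$$
The sets $\mathcal U_j$, the projections, and the map $x\mapsto r_x$ depend on $P$ only through the output of Algorithm 1.

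Each summand of $Z_j$ has norm at most $2^{-j}$. Let $\mathcal B_j$ be an orthonormal basis of $V_{j+1}\cap V_j^\perp$. We release $Z_j$ with Gaussian noise of standard deviation $2^{-j}\sigma$ along each vector of $\mathcal B_j$, where $\sigma=2\sqrt{\ln(2/\delta_0)}/\varepsilon_0$. The total noise at coordinate $Q$ has standard deviation $\sigma h_Q$, where
$$h_Q^2=\sum_{j<J}4^{-j}\sum_{v\in\mathcal B_j}v(Q)^2 .$$
With probability $1-\beta_0$, the public numbers $\sigma h_Q\sqrt{2\ln(2|\mathcal Q|/\beta_0)}$ bound this noise for all $Q$. The average of $h_Q^2$ is $\sum_j4^{-j}d_j$.

We estimate the remaining sum by applying Lemma 2.1 to the functions $x\mapsto r_x(Q)$. By Cauchy–Schwarz, $|r_x(Q)|\le1+\sqrt J\,h_Q$ for every $x\in\mathcal U$. The average over $Q$ of $\sum_{x\in P}r_x(Q)^2$ is
$$\sum_{x\in P}\|r_x\|^2\le\sum_{j<J}4^{-j}N_j+n4^{-J}.$$

Add the two estimates to get $a_Q$, and add the two bars to get $e_Q$. The average of $e_Q^2$ is
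$$\tilde O\Big(\frac1{\varepsilon^2}+\sum_{j<J}\frac{4^{-j}d_j}{\varepsilon^2}+\sum_{j<J}\frac{4^{-j}N_j}{\varepsilon}\Big),$$
which is $\tilde O(E(E+F))$ by Lemma 3.4. ∎

**Theorem 3.1.** *Let $\mathcal Q$ be any fuzzy range space, and let $E=\Gamma(\varepsilon n)/\varepsilon=\tilde\Theta(\Delta(\varepsilon n)/\varepsilon)$. There is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, releases for all $Q\in\mathcal Q$:*

*(a) an estimate of the exact count $|P\cap Q|$ to within $\tilde O\big(E+\sqrt{E\,|P\cap\partial Q|}\big)$;*

*(b) an approximate count with error $\tilde O(E)$.*

*Proof.* Apply Lemma 2.1 to the indicators of the boundaries. Add each bar to its estimate and clip the result to $[1,n]$. This gives numbers $\hat F_Q$ with
$$F_P(Q)\le\hat F_Q=\tilde O(F_P(Q)+1/\varepsilon).$$
Group the ranges into $O(L)$ classes according to the value $F=2^{\lceil\log_2\hat F_Q\rceil}$.

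For each class $\mathcal R$, apply Lemma 3.5 and accept the $\lceil|\mathcal R|/2\rceil$ estimates with the smallest bars. Their squared bars are at most twice the average. Repeat on the remaining ranges of the class. After $O(L)$ rounds, every $|P\cap Q^-|$ has an estimate with error $\tilde O(\sqrt{E(E+\hat F_Q)})$. Since $E\ge1/\varepsilon$, this is $\tilde O(E+\sqrt{EF_P(Q)})$.

For (a), add an estimate of $|P\cap(Q\setminus Q^-)|$ from Lemma 2.1. Its error is within the same bound, because $Q\setminus Q^-\subseteq\partial Q$.

Part (b) follows from (a) by *centering*. Apply Lemma 2.1 to $\frac12(\mathbf 1_{Q^-}+\mathbf 1_{Q^+})-\mathbf 1_Q$, which is supported on $\partial Q$, and add the result to the estimate from (a). This estimates the midpoint of the interval $[\,|P\cap Q^-|,|P\cap Q^+|\,]$. For some $K=\tilde O(1)$, its error is at most
$$K\big(E+\sqrt{EF_P(Q)}\big)\le\tfrac12F_P(Q)+(K+K^2/2)E .$$
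The interval has half-length $\frac12F_P(Q)$, which proves (b).

There are $O(L^3)$ private calls in total. Composition and a union bound complete the proof. ∎

## 4 Applications

### 4.1 When polylogarithmic error is possible

Call a range $Q$ *clean* for $S$ if $S\cap\partial Q=\emptyset$. Let $\Delta_0(k)$ be the largest ordinary discrepancy of a set of at most $k$ points with respect to its clean ranges, or $1$ if that is larger. Approximation is plainly of no use on clean ranges. Up to squaring, they are the only obstruction.

**Theorem 4.1.** *$\Delta_0(k)\le\Delta(k)=\tilde O(\Delta_0(k)^2)$.*

Together with Theorems 3.1 and 5.1, this shows that error $\tilde O(1/\varepsilon)$ is achievable exactly when $\Delta_0(\varepsilon n)=\tilde O(1)$.

### 4.2 Halfspaces

Fix $d\ge2$. From now on, constants may depend on $d$. Scale the universe to $\mathcal U=\{1/u,\dots,1\}^d$, and let $0<\alpha\le1$. For a halfspace $Q=\{x:\langle\omega,x\rangle\ge b\}$ with $\|\omega\|=1$, define
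$$Q^-=\{x:\langle\omega,x\rangle\ge b+\alpha\},\qquad Q^+=\{x:\langle\omega,x\rangle\ge b-\alpha\}.$$
There are $u^{O(1)}$ distinct such triples on $\mathcal U$.

Let $\ell$ be the largest even integer less than $(d-1)/2$, and put
$$\vartheta=\frac{(d-1)(d+1+2\ell)}{4(d+\ell)} .$$
For $d\le5$ we have $\ell=0$ and $\vartheta=(d^2-1)/4d$. In every dimension, $\vartheta<\min\{d/3,(d-1)/2\}$.

**Theorem 4.2.** *For halfspaces, $\Gamma(k)=O(\alpha^{-\vartheta})$ for all $k$. Consequently, Theorem 3.1 holds with*
$$E=\tilde O\big(\varepsilon^{-1}\min\{(\varepsilon n)^{(d-1)/2d},\ \alpha^{-\vartheta}\}\big).$$

For $m,x\in\Omega=[-2d,2d]^d$, let
$$s(m,x)=x_d-\sum_{i<d}m_ix_i-m_d .$$
This is the height of $x$ above the hyperplane with parameters $m$. Call a subset of $\Omega$ *$r$-sparse* if it has $O(1)$ points in every cube of side $r$, where $r=O(1)$. Call a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ *oscillating* if $\int z^i\psi(z)\,dz=0$ for all integers $0\le i<(d-1)/2$.

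The first lemma below is a discrete form of the classical $L^2$ smoothing estimate for the Radon transform. The second uses it to compare incidences at two scales, as in the high–low method [14, 8].

**Lemma 4.1.** *If $H,X$ are $r$-sparse and $\psi$ is oscillating, then the $H\times X$ matrix $\psi(s(m,x)/r)$ has operator norm $O_\psi(r^{-(d-1)/2})$.*

**Lemma 4.2.** *Let $H,X$ be $r$-sparse, and let $I(t)$ be the number of pairs in $H\times X$ with $|s(m,x)|<t$. If $r/r_0\ge1$ is a power of two, then*
$$I(r)=O\Big((r/r_0)^{\ell+1}\big(I(r_0)+r_0^{-(d-1)/2}\sqrt{|H||X|}\big)\Big).$$

So hyperplanes whose thin slabs are nearly empty cannot, on average, have very crowded thicker slabs. This constraint is the source of the improvement over the quadtree.

*Proof of Theorem 4.2.* Halfspaces have discrepancy $O(k^{(d-1)/2d})$ on $k$ points [17], which bounds $\Delta(k)$. By Lemma 3.1, it remains to show that $\gamma_2(A_S^G)=O(1)$ for $G=\alpha^{-\vartheta}$ and every $S$.

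After permuting coordinates, every halfspace has the form $\{\pm s(m,\cdot)\ge0\}$ with $|m_i|\le1$ for $i<d$. By the triangle inequality we may treat the resulting $2d$ classes separately. We take the sign $+$, the other being symmetric. If $|m_d|>2d$, the corresponding row is constant, and all such rows together contribute at most $1$. So assume $m\in\Omega$. Note that $|s(m,x)|<\alpha$ implies $x\in\partial Q$.

For $t=1,\frac12,\frac14,\dots$, let $m^t$ and $x^t$ be the lower corners of the dyadic cubes of side $t$ containing $m$ and $x$. Put $B_t(m,x)=\mathbf 1[s(m^t,x^t)\ge0]$. Choose a constant power of two $C_0\ge1$ such that $|s(m^t,x^t)-s(m,x)|<C_0t$ always holds. Choose the dyadic $t_0$ with $\alpha/2<C_0t_0\le\alpha$.

The matrix $\mathbf 1[x\in Q^-]$ agrees with $B_{t_0}$ outside $\partial Q$. So row $Q$ of their difference has norm at most $\sqrt{F_S(Q)}$. After division by $G+F_S(Q)$, the difference contributes at most $1$ by (F1).

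Now write
$$B_{t_0}=B_1+\sum_{t_0\le t\le1/2}M_t,\qquad M_t=B_t-B_{2t}.$$
The matrix $B_1$ has $O(1)$ distinct rows, so $\gamma_2(B_1)=O(1)$. The entry $M_t(m,x)$ depends only on the cubes of side $t$ containing $m$ and $x$, and it vanishes unless $|s(m,x)|<2C_0t$. If we keep one row and one column per cube, each row has $O(t^{1-d})$ nonzeros. Thus
$$\gamma_2(M_t)^2=O(t^{1-d}).\tag{1}$$
Summing gives $\gamma_2(B_{t_0})=O(\alpha^{-(d-1)/2})$. This settles the rows with $F_S(Q)>\alpha^{-(d-1)/2}$.

Restrict $M_t$ to the other rows, and again keep one row and one column per cube. Consider any submatrix $H\times X$. Apply Lemma 4.2 with $r=2C_0t$ and $r_0=C_0t_0$, using $I(r_0)\le\alpha^{-(d-1)/2}|H|$. The submatrix has
$$O\big((t/\alpha)^{\ell+1}\alpha^{-(d-1)/2}(|H|+|X|)\big)$$
nonzeros. By (F2), on these rows,
$$\gamma_2(M_t)^2=O\big((t/\alpha)^{\ell+1}\alpha^{-(d-1)/2}\big).\tag{2}$$

The expressions in (1) and (2) meet at $t^{d+\ell}=\alpha^{\ell+(d+1)/2}$, where both equal $\alpha^{-2\vartheta}$. Their minimum decays geometrically on either side of this scale. Hence $\gamma_2(B_{t_0})=O(G)$ on these rows, as required. ∎

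### 4.3 Triangles

We now use the model of [16]. The universe is $[u]^2$. For a triangle $Q$ of diameter $w$, the inner range consists of the points at distance at least $\alpha w$ from the complement of $Q$. The outer range consists of the points within $\alpha w$ of $Q$.

**Theorem 4.3.** *There is an $(\varepsilon,\delta)$-DP mechanism that, with probability $1-\beta$, answers all $\alpha$-approximate triangle queries with error $\tilde O(\varepsilon^{-1}\min\{\varepsilon n,\alpha^{-3/2}\}^{1/4})$.*

## 5 Lower bounds

In this section, assume that $\delta\le\varepsilon/10$ and $n\ge1/\varepsilon$, and let the failure probability be $0.1$. The first bound combines the reconstruction argument of [19] with Lemma 3.1.

**Theorem 5.1.** *For every fuzzy range space in which some $Q^-$ is nonempty, the optimal error is $\tilde\Omega(\Delta(\varepsilon n)/\varepsilon)$.*

For halfspaces, the hard instances consist of rational points and rational hyperplanes with small denominators. Such points are spread well enough to have the largest possible discrepancy, yet a small shift of the hyperplanes empties every boundary. Related integer configurations are used for factorization norm lower bounds in communication complexity [7].

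**Theorem 5.2.** *Let $1/u\le\alpha\le1/4$. For halfspaces in any fixed dimension $d\ge2$, the optimal error is*
$$\tilde\Omega\big(\varepsilon^{-1}\min\{\varepsilon n,\alpha^{-(d+1)/2}\}^{(d-1)/2d}\big).$$
*The same bound, with $d=2$, holds for triangles.*

Thus Theorem 4.2 is tight for $d\le5$, and Theorem 4.3 is tight, up to polylogarithmic factors.

Finally, we compare with the unpruned quadtree of [16]. For each query, it estimates the count of a set that is fixed before the data are seen. Every method of this kind loses a polynomial factor.

**Theorem 5.3.** *Let $\alpha\ge1/u$ be below a sufficiently small constant, and let $\varepsilon n\ge\alpha^{-d}$. For each halfspace $Q$, fix a function $f_Q$ with $\mathbf 1_{Q^-}\le f_Q\le\mathbf 1_{Q^+}$. Any $(\varepsilon,\delta)$-DP mechanism that estimates all $f_Q(P)$ to within $\tau$ with probability $0.9$ has $\tau=\tilde\Omega(\alpha^{-(d-1)/2}/\varepsilon)$.*

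## A Proof of Lemma 2.1

First consider $\{0,1\}$-valued functions. Run Theorem 2.1 for every $\zeta=2^{-i}$ with $2\le i\le\lceil\log_2n\rceil+2$, splitting the parameters evenly. This gives estimates $a_{f,\zeta}$ with a common bound $1\le\Lambda=\tilde O(1/\varepsilon)$.

The number $b_f=\frac43(a_{f,1/4}+4\Lambda)$ satisfies $f(P)\le b_f\le2f(P)+11\Lambda$. Output the estimate for the $\zeta$ that minimizes the bar $e_f=\zeta b_f+\Lambda/\zeta$. Some available $\zeta$ is within a factor two of $\min\{1/4,\sqrt{\Lambda/b_f}\}$. Hence $e_f=O(\sqrt{\Lambda f(P)}+\Lambda)$.

For a general $f$, scale it and treat its positive and negative parts separately, so that $0\le f\le1$. Its binary expansion gives
$$f=\sum_{i=0}^{\lceil\log_2n\rceil}2^{-i}f_i+f',$$
where each $f_i$ is $\{0,1\}$-valued and $0\le f'\le1/n$. Apply the first case to all the $f_i$. Output $\sum_i2^{-i}a_{f_i}$ with the bar $1+\sum_i2^{-i}e_{f_i}$. Since $4^{-i}f_i\le f^2$ pointwise, this bar has the stated size. ∎

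## B Proof of Lemma 2.2

Let $P'$ be $P$ with one extra point $x$. For a fixed run, let $\pi_t$ be the distribution of step $t$ under $P$, and let $m_t=\mathbb E_{y\sim\pi_t}g_t(x,y)$. The probability of the run under $P$, divided by its probability under $P'$, is
$$\prod_te^{-\eta g_t(x,y_t)}\,\mathbb E_{y\sim\pi_t}e^{\eta g_t(x,y)} .$$
This ratio lies between $e^{-\eta}$ and $\exp(2\eta\sum_tm_t)$.

Since $e^{-g}\le1-g/2$ on $[0,1]$, the process $\exp\big(\sum_{t\le i}(m_t/2-g_t(x,y_t))\big)$ is a supermartingale under $P$. Thus $\mathbb E\exp(\sum_tm_t/2)\le e$. By Markov's inequality, $\sum_tm_t\le2\ln(e/\delta)$ except with probability $\delta$. This gives both directions of the privacy inequality. ∎

## C Proof of Theorem 4.1

The inequality $\Delta_0\le\Delta$ is immediate from the definitions. For the other bound, fix $S$ with $|S|\le k$. For $T\subseteq S$, define the $\mathcal Q\times S$ matrix
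$$M_T(Q,x)=\mathbf 1[x\in T\cap Q^-]\cdot\mathbf 1[T\cap\partial Q=\emptyset].$$
A range that is clean for $T$ is clean for all subsets of $T$. So $\mathrm{herdisc}(M_T)\le\Delta_0(k)$. By Theorem 2.2, $\gamma_2(M_T)\le G$ for a common value $1\le G=O(L\Delta_0(k))$.

Group the ranges by the power of two $F$ with $F/2<1+F_S(Q)\le F$. Fix a group, and let $T$ contain each point of $S$ independently with probability $p=1/(2F)$. Since $Q^-$ and $\partial Q$ are disjoint,
$$\mathbb E\,M_T(Q,x)=p\,(1-p)^{F_S(Q)}\,\mathbf 1[x\in Q^-],\qquad(1-p)^{F_S(Q)}\ge\tfrac12 .$$
Averaging the factorizations as in Lemma 3.1 gives $\gamma_2(\mathbb E\,M_T)\le G\sqrt p$. So on this group, the matrix $\mathbf 1[x\in Q^-]$ has norm at most $2G\sqrt{2F}$.

On the same group, $G^2+F_S(Q)\ge G\sqrt{F/2}$. Hence the group contributes at most $4$ to $\gamma_2(A_S^{G^2})$. There are $O(L)$ groups, so Lemma 3.1 gives $\Gamma(k)=O(L^2G^2)$. Lemma 3.2 finishes the proof. ∎

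## D Proof of Lemma 4.1

We begin with the continuous version. Write $m=(m',m_d)$ and $x=(x',x_d)$. For compactly supported $f\in L^2(\mathbb R^d)$, let
$$Rf(m)=\int\psi(s(m,x)/r)f(x)\,dx .$$
The Fourier transform of $Rf$ in the variable $m_d$, at frequency $\lambda$, has modulus $r|\hat\psi(r\lambda)|\,|\hat f(-\lambda m',\lambda)|$. Plancherel's theorem and the substitution $\xi'=-\lambda m'$ give
$$\|Rf\|_2^2=\iint\frac{r^2|\hat\psi(r\lambda)|^2}{|\lambda|^{d-1}}\,|\hat f(\xi',\lambda)|^2\,d\xi'\,d\lambda\le r^{d+1}\|f\|_2^2\,\sup_{z\ne0}\frac{|\hat\psi(z)|^2}{|z|^{d-1}}.\tag{3}$$
The supremum is finite because $\psi$ is oscillating. All derivatives of $\psi$ are also oscillating, so (3) applies to them too.

To discretize, use the identity
$$h(z)=\int_0^1\big(h(z+rv)+(v-1)\,r\,h'(z+rv)\big)\,dv$$
in each of the $2d$ variables of $K(m,x)=\psi(s(m,x)/r)$. For vectors $a\in\mathbb R^H$ and $b\in\mathbb R^X$, it yields
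$$\sum_{m,x}K(m,x)a_mb_x=\sum_{\iota\in\{0,1\}^{2d}}\iint r^{|\iota|}\partial^\iota K(m,x)\,g_\iota(m)f_\iota(x)\,dm\,dx .$$
Here $|f_\iota|\le r^{-d}\sum_{x\in X}|b_x|\mathbf 1_{x+[0,r]^d}$, and $g_\iota$ satisfies the analogous bound. By sparsity,
$$\|f_\iota\|_2=O(r^{-d/2}\|b\|),\qquad\|g_\iota\|_2=O(r^{-d/2}\|a\|).$$

Each $r^{|\iota|}\partial^\iota K$ is a sum of $O(1)$ terms. Up to sign, each term is the product of a derivative of $\psi$ evaluated at $s/r$, a nonnegative power of $r$, a monomial in $m$, and a monomial in $x$. The monomials are bounded on the supports, so they can be absorbed into $g_\iota$ and $f_\iota$. By (3), the total is $O(r^{(d+1)/2-d}\|a\|\|b\|)$. ∎

## E Proof of Lemma 4.2

Throughout, $i$ and $j$ range over the nonnegative integers less than $(d-1)/2$. Monomials are linearly independent on an interval. So there are smooth $\varphi_j$, compactly supported in $(-1,1)$, with $\int z^i\varphi_j(z)\,dz=\mathbf 1[i=j]$. Define
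$$Y_j(t)=t^{-j-1}\sum_{m\in H,\,x\in X}\varphi_j(s(m,x)/t).$$

The function $\varphi_j(z)-2^{-j-1}\varphi_j(z/2)$ is oscillating. The sets $H$ and $X$ are $t$-sparse for all $t\le r$. Thus Lemma 4.1 gives
$$|Y_j(t)-Y_j(2t)|=O\big(t^{-j-1-(d-1)/2}\sqrt{|H||X|}\big).$$
Also $|Y_j(r_0)|=O(r_0^{-j-1}I(r_0))$. Summing over $t=r_0,2r_0,\dots,r/2$, we get
$$|Y_j(r)|=O\Big(r_0^{-j-1}\big(I(r_0)+r_0^{-(d-1)/2}\sqrt{|H||X|}\big)\Big).$$

Choose an even, smooth, compactly supported $\varphi\ge\mathbf 1_{[-1,1]}$, and let $c_j=\int z^j\varphi(z)\,dz$. Then $\varphi-\sum_jc_j\varphi_j$ is oscillating. Applying Lemma 4.1 once more,
$$I(r)\le\sum_{m,x}\varphi(s(m,x)/r)=\sum_jc_jr^{j+1}Y_j(r)+O\big(r^{-(d-1)/2}\sqrt{|H||X|}\big).$$
Since $c_j=0$ for odd $j$, only indices $j\le\ell$ contribute. The lemma follows. ∎

## F Proof of Theorem 4.3

Take a full quadtree on $[u]^2$ whose leaves are unit squares centered at the grid points. For each square, of side $a$, run Theorem 3.1(a) on the data inside it, for halfplanes with boundary width $\alpha a/4$. Each data point takes part in $O(\log u)$ runs, so we divide $\varepsilon$ and $\delta$ by $O(\log u)$. We divide $\beta$ by $O(u^2)$.

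By Theorem 4.2, every run has
$$E=\tilde O\big(\varepsilon^{-1}\min\{\varepsilon n,\alpha^{-3/2}\}^{1/4}\big).$$
Here we may assume $\varepsilon n\ge1$, since otherwise the answer $0$ meets the claimed bound. Each run also estimates the total count of its square to within $\tilde O(E)$, using a halfplane with empty boundary.

Given a triangle $Q$ of diameter $w$, cover $Q\cap[u]^2$ by $O(1)$ quadtree squares of a common side at most $\max\{1,w\}$. For a square $\Box$, let $3\Box$ be its concentric threefold enlargement. Recursively split every non-leaf square for which $3\Box$ contains a vertex of $Q$. This produces $O(\log u)$ squares. A leaf contains one grid point, so it contributes either its total count or zero.

Consider any other final square $\Box$ that meets $Q$. If an edge of $Q$ meets $3\Box$, then it contains the whole intersection of its supporting line with $3\Box$, since its endpoints lie outside. A segment in $3\Box$ from a point of $Q$ to a point outside $Q$ therefore exits the inner halfplane of exactly one such edge. So on $\Box$, the indicator of $Q$ equals $1$ minus the indicators of at most three open halfplanes.

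A point of $\Box$ within $\alpha a/4$ of one of these lines is within that distance of the edge itself. Since $a\le w$, it lies in $\partial Q$. Summing over the final squares, we estimate $|P\cap Q|$ to within $\tilde O(E+\sqrt{EF_P(Q)})$.

Triangles and their inner and outer ranges form a semialgebraic family of constant complexity. They therefore induce $u^{O(1)}$ distinct triples on the grid [21]. The centering step from the proof of Theorem 3.1 now gives approximate counts with error $\tilde O(E)$. ∎

## G Proof of Theorem 5.1

Let $g=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Run an $(\varepsilon,\delta)$-DP mechanism on $g$ copies of each point of a set $T$ with $|T|\le\varepsilon n$. By group privacy, the result is $(1,0.28)$-DP as a function of $T$. We use the following form of the argument in [19].

**Lemma G.1.** *Let $B$ be a real matrix with columns indexed by $S$. Suppose that a $(1,0.28)$-DP mechanism, given any $T\subseteq S$, outputs $y$ with $\|y-B\mathbf 1_T\|_\infty\le1$ with probability $0.9$. Then $\mathrm{herdisc}(B)=O(\log2|S|)$.*

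*Proof.* We claim that every nonempty $S'\subseteq S$ has a partial coloring $z\in\{0,\pm1\}^{S'}$ with at least $|S'|/10$ nonzero entries and $\|Bz\|_\infty\le2$. Applying this repeatedly to the uncolored points proves the lemma.

Suppose the claim fails for $S'$. Choose $T\subseteq S'$ uniformly at random, and let $\hat T\subseteq S'$ minimize $\|y-B\mathbf 1_{\hat T}\|_\infty$. With probability $0.9$, the sets $T$ and $\hat T$ differ in fewer than $|S'|/10$ points. So the membership of some fixed point is guessed correctly with probability $q\ge0.81$. But privacy gives $q\le e(1-q)+0.28<0.8$, a contradiction. ∎

Now consider a mechanism with error $\tau$, and fix $S$ with $|S|\le\varepsilon n$. On $g$ copies of $T\subseteq S$, its answers satisfy
$$\big|a_Q/g-|T\cap Q^-|\big|\le\tau/g+F_S(Q)$$
for all $Q$ with probability $0.9$. So Lemma G.1 applies to $B=A_S^G$ with $G=1+\tau/g$. Theorem 2.2 and Lemmas 3.1 and 3.2 give
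$$\Delta(\varepsilon n)=\tilde O(1+\tau/g).$$

Finally, $\tau\ge g/2$. Otherwise the mechanism would distinguish the empty dataset from $g$ copies of a point of some $Q^-$ with probability $0.9$, contradicting $0.9>0.1e+0.28$. Hence $\Delta(\varepsilon n)=\tilde O(\varepsilon\tau)$. ∎

## H Proofs of Theorems 5.2 and 5.3

Fix an oscillating $\psi$ that vanishes on $[-1,1]$, is nonnegative on $(0,\infty)$, and is at least $1$ on $[2,3]$. To obtain one, take a bump supported in $(1,4)$ and cancel its moments by a function supported in $(-2,-1)$.

**Lemma H.1.** *Let $H,X$ be $t$-sparse sets of at most $t^{-d}$ points each. Suppose that $\Omega(t^{1-2d})$ pairs have $s(m,x)\in[2t,3t]$. If $M(m,x)=\mathbf 1[s(m,x)>0]$ whenever $|s(m,x)|>t$, then $\gamma_2(M)=\Omega(t^{-(d-1)/2})$.*

*Proof.* We have $\sum_{m,x}M(m,x)\,\psi(s(m,x)/t)=\Omega(t^{1-2d})$. By (F3) and Lemma 4.1, the same sum is $O(\gamma_2(M)\,t^{-d}\,t^{-(d-1)/2})$. ∎

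Let $1/t\ge11$ be an integer, and define
$$W=\{(m,x)\in[0,1)^{2d}:s(m,x)\in[2.4t,2.6t]\}.$$
Its volume is at least $c_0t$ for a constant $c_0>0$. Indeed, if $x_d\ge1/2$ and $x_i\le1/(4d)$ for $i<d$, then every $m'$ admits an interval of length $t/5$ of values $m_d$. On the other hand, every section of $W$ with $m$ fixed, or with $x$ fixed, has volume at most $t/5$.

Let $H_0$ and $X_0$ be independent, uniformly shifted copies of $t\mathbb Z^d$, intersected with $[0,1)^d$. Each has $t^{-d}$ points. For any measurable $W'\subseteq W$, the expected number of pairs of $H_0\times X_0$ in $W'$ is $t^{-2d}\,\mathrm{vol}(W')$.

*Proof of Theorem 5.2.* Let $c>0$ be a small constant, and put $D=\lceil(c^2t)^{-d/(d+1)}\rceil$. Call $y\in[0,1)^d$ *good* if it is within $\ell_\infty$-distance $ct$ of a rational point of $[0,1]^d$ with common denominator at most $D$.

By Dirichlet's theorem, for every $y$ there is an integer $1\le q\le D$ such that $qy$ is within $D^{-1/d}$ of $\mathbb Z^d$ in $\ell_\infty$. If $q>cD$, then $y$ is good. Each fixed $q$ works for a set of $y$ of volume at most $2^d/D$. So the points that are not good have volume at most $2^dc$.

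For small $c$, the pairs in $W$ with both members good therefore have volume at least $c_0t/2$. Fix shifts for which $H_0\times X_0$ contains $\Omega(t^{1-2d})$ such pairs. Discard the points that are not good and move the others to their rational approximations. This gives sets $H$ and $X$. The move changes $s$ by $O(ct)\le0.4t$, so these sets satisfy the hypotheses of Lemma H.1.

For $m\in H$ and $x\in X$, the number $s(m,x)$ is rational with denominator at most $D^2$. It is thus either zero or at least $D^{-2}$ in absolute value. Use the halfspaces
$$Q_m=\{x:s(m,x)\ge\tfrac12D^{-2}\}.$$
Their incidence matrix on $X$ is $\mathbf 1[s(m,x)>0]$. Every point of $X$ is at distance at least $1/(2\sqrt d\,D^2)$ from every bounding hyperplane.

Rounding $X$ to $\mathcal U$ moves each point by at most $\sqrt d\,\alpha$. If $D^2<1/(4d\alpha)$, the rounding preserves the incidence matrix and leaves every boundary empty. This condition holds whenever $t^{-d}\le c'\alpha^{-(d+1)/2}$, for a small constant $c'$. In that case Lemma H.1 gives
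$$\Gamma(t^{-d})=\Omega(t^{-(d-1)/2}).$$
Choose the smallest permitted $t$ with $t^{-d}\le\min\{\varepsilon n,c'\alpha^{-(d+1)/2}\}$. If there is none, this minimum is $O(1)$ and we use $\Gamma\ge1$. Lemma 3.2 and Theorem 5.1 give the bound for halfspaces.

For triangles, we may assume that $\alpha$ is below a small constant, since otherwise $\Gamma\ge1$ again suffices. Work in the scaled universe. Replace each halfplane by a large equilateral triangle of constant diameter $C$ that has one edge on its bounding line, agrees with it on the unit square, and has its other edges at distance at least $1$ from that square. The construction above, with $C\alpha$ in place of $\alpha$, then applies. ∎

*Proof of Theorem 5.3.* Take $1/t=\lfloor1/(C\alpha)\rfloor$ for a large constant $C$. Fix shifts for which $H_0\times X_0$ has $\Omega(t^{1-2d})$ pairs in $W$. Put $H=H_0$, and round $X_0$ to $\mathcal U$ to obtain $X$. This changes $s$ by $O(\alpha)\le0.4t$.

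For $Q_m=\{x:s(m,x)\ge0\}$, all boundary points have $|s|\le\sqrt d\,\alpha\le t$. So Lemma H.1 applies to $M(m,x)=f_{Q_m}(x)$, and gives $\gamma_2(M)=\Omega(\alpha^{-(d-1)/2})$.

Since $|X|\le\varepsilon n$, running the mechanism on $g=\lfloor1/\varepsilon\rfloor$ copies of subsets of $X$ meets the hypothesis of Lemma G.1 for $B=gM/\tau$. By Theorem 2.2, $\gamma_2(M)=\tilde O(\varepsilon\tau)$, which proves the claim. ∎
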